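# Two Mountains Beat Every Monotone Penalty: Optimal Variable Selection under Correlated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso, SCAD, MCP, SLOPE and best subset selection never charge less for a larger coefficient. We show that this property prevents optimal variable selection when predictors are correlated, and that the non-monotone TWIN penalty of Dai and Huling removes the obstruction. In the rare and weak signal model, the global minimizer of TWIN-penalized least squares attains the minimax Hamming exponent for every well-conditioned design whose correlations are sparse. Monotone penalties, even with oracle tuning, make polynomially more errors on autoregressive designs. The loss has no universal bound. On some designs TWIN recovers the model exactly, while monotone penalties make $p^{0.99}$ errors after the signals are multiplied by any prescribed constant. The results cover fixed designs and Gaussian designs with $p\gg n$. We also give an optimal data-driven tuning rule and, for ordered predictors, an optimal polynomial-time algorithm.

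**Keywords:** Coefficient enlargement; Hamming loss; Minimax optimality; Nonconvex penalty; Signal cancellation.

## 1 Introduction

Thirty years of work on penalized regression have produced many penalty shapes, including the Lasso (Tibshirani, 1996), SCAD (Fan and Li, 2001), MCP (Zhang, 2010) and SLOPE (Bogdan et al., 2015). Nearly all of them are nondecreasing in the size of a coefficient. Dai and Huling (2018) proposed the TWIN class, whose members rise to a peak and then fall, so that estimates of moderate size are enlarged. In their simulations TWIN is comparable to MCP for independent predictors and usually better for strongly correlated ones. Their theory covers orthogonal and independent Gaussian designs, and they leave correlated designs and the joint choice of tuning parameters open. Behind both problems is a basic question: can a penalty that falls achieve something that no nondecreasing penalty can?

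We study this question in the linear model
$$y=X\beta+z,\qquad z\sim N(0,\sigma^2I_n),\tag{1.1}$$
with $X\in\mathbb R^{n\times p}$ and $\sigma$ known, for estimators
$$\widehat\beta\in\arg\min_b Q(b),\qquad Q(b)=\tfrac12\|y-Xb\|^2+\mathrm{Pen}(b).\tag{1.2}$$
Throughout, **we choose units so that $2\sigma^2\log p=1$**. The signal follows the rare and weak model
$$\beta_j=B_j\mu_j,\qquad B_j\overset{iid}{\sim}\mathrm{Bernoulli}(p^{-\vartheta}),\qquad |\mu_j|\ge\sqrt r,\tag{1.3}$$
where $\vartheta\in(0,1)$ and $\mu$ is otherwise arbitrary. There are about $k=p^{1-\vartheta}$ signals, each at least $\sigma\sqrt{2r\log p}$ in ordinary units. The loss is $\mathrm{Ham}(b,\beta)=\#\{j:\operatorname{sgn}b_j\ne\operatorname{sgn}\beta_j\}$.

Earlier work in this model is pessimistic about (1.2). Ji and Jin (2012) and Jin, Zhang and Zhang (2014) showed that the Lasso and $\ell_0$ penalization miss the optimal rate on simple correlated designs. The first paper attributes this to their being one-stage methods. The second expects the failure to extend to SCAD and MCP, and attains the optimal rate with a two-stage method, Graphlet Screening, for signal magnitudes in a bounded range. Ke and Wang (2022) computed the rates of SCAD and the elastic net for $2\times2$ block designs. Other known barriers concern the Lasso path (Su, Bogdan and Candès, 2017), estimation with convex penalties (Celentano and Montanari, 2022), and prediction by bad local minima of separable penalties (Zhang, Wainwright and Jordan, 2017).

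Discouraging small nonzero coefficients is not a new idea. It underlies nonlocal priors (Johnson and Rossell, 2012), the reciprocal Lasso (Song and Liang, 2015) and the improvement on best subset selection by Gao, Tai and Aragam (2023). Closest to our estimator is the cleaning stage of Graphlet Screening, which imposes an $\ell_0$ penalty and a minimum magnitude on each small screened component.

We find that the obstacle is monotonicity, and that one stage suffices. Our contributions are as follows.

1. A single TWIN fit attains the minimax Hamming exponent under correlated designs. It needs no screening and no upper bound on the signals (Theorems 3.1 and 3.2).
2. Monotone penalties do not, whether or not they are convex or separable. Their shortfall in signal strength can be arbitrarily large (Theorem 4.1 and its corollaries). To our knowledge this is the first selection barrier for the whole class.
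3. The optimal exponent is attained by block coordinate descent for ordered predictors, and by a tuning rule that knows neither $\vartheta$ nor $r$ (Theorems 3.3 and 3.4).

Section 2 describes the penalties. Section 3 gives the optimality results, Section 4 the barrier, and Section 5 their limitations. All proofs are in the Supplementary Material below.

## 2 Methodology

### 2.1 Calibrated TWIN penalties and examples

Let $\mathrm{Pen}(b)=\sum_jP(|b_j|)$, where $P$ is continuous, $P(0)=0$, and $P$ may depend on $p$. We call $P$ *calibrated* if there are numbers $a_-\le a\le\sqrt r$ and $\nu>0$, with $\sqrt r-a_-\to0$ and $\nu\to\vartheta/2$, such that

- (P1) $P(t)\ge \nu t/a+t(a-t)$ for $0<t<a_-$;
- (P2) $P$ is convex on $[a_-,\infty)$ and equals $\nu$ on $[a,\infty)$.

Thus a mountain covers the magnitudes that no signal has, and a plateau lies beyond it. In ordinary units the plateau has height about $\sigma^2\log(p/k)$.

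**Example 2.1.** Take $a_-=a$, and let $P_{\nu,a}(t)=\nu t/a+t(a-t)$ on $[0,a]$ and $P_{\nu,a}(t)=\nu$ beyond $a$. This penalty is non-monotone whenever $a^2>\nu$.

**Example 2.2 (TWIN-b).** The TWIN-b penalty of Dai and Huling, with peak height $\Lambda$ and plateau $\nu$, is
$$P(t)=\begin{cases}\Lambda\{1-(1-t/\tau)^2\},&t\le(a+\tau)/2,\\ \nu+\Lambda(a-t)_+^2/\tau^2,&t>(a+\tau)/2,\end{cases}\qquad \tau=\frac{a}{1+\sqrt{2(1-\nu/\Lambda)}}.$$
It is calibrated if $a=\sqrt r$, $\nu=\vartheta/2$ and $\Lambda\to\infty$. Indeed, take $a_-=a(1-a^2/\Lambda)$. On the first piece $P(t)\ge\Lambda t/(4a)$, and on the second $P(t)\ge\nu+a(a-t)$ for $t\le a_-$.

### 2.2 Heuristics

A monotone penalty has only one way to exclude noise variables: it must charge each variable a high entry price. A group of $m$ true variables then pays that price $m$ times. If their effects nearly cancel, the group may be clearly visible as a whole and still be unable to pay. TWIN excludes noise by requiring a minimum size. Its price per variable can therefore be as low as the prior log-odds.

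### 2.3 Computation

Let $\mathcal F_r=\{b\in\mathbb R^p: b_j=0\text{ or }|b_j|\ge\sqrt r\text{ for every }j\}$. Use $P_{\vartheta/2,\sqrt r}$ and $\ell=\lceil\log\log p\rceil$.

1. Compute the Lasso with penalty $(\log p)\|b\|_1$ and round it to a nearest point of $\mathcal F_r$.
2. Re-optimize a window of $\ell$ consecutive coordinates over $\mathcal F_r$, and accept the update if it lowers $Q$ by more than $p^{-2}$. Stop when no window gives such an update.

A window requires at most $4^\ell$ small linear systems, since each coordinate is $0$, $\pm\sqrt r$ or free. Step 2 is a local combinatorial search in the spirit of Hazimeh and Mazumder (2020).

## 3 Selection properties

### 3.1 Working assumptions

Let $\Sigma$ be a correlation matrix satisfying, for constants $c_0,A>0$ and $\gamma\in(0,1)$,
$$\lambda_{\min}(\Sigma)\ge c_0,\qquad \max_j\sum_i|\Sigma_{ij}|^\gamma\le A.\tag{3.1}$$
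We call $\Sigma$ *ordered* if also $|\Sigma_{ij}|\le Ae^{-c_1|i-j|}$ for some $c_1>0$. The variables $X$, $z$ and $(B_j)$ are independent, and the design is of one of two kinds.

- **(F)** $X$ is fixed and $X'X=\Sigma$.
- **(G)** The rows of $X$ are i.i.d. $N(0,\Sigma/n)$, and $n\ge p^\kappa$ for some $\kappa>1-\vartheta$.

In (G), $n$ need only exceed $k$ by an arbitrarily small power of $p$. In Theorems 3.1–3.3, $r$ may vary with $p$ in a compact subset of $(0,\infty)$.

Write $|v|_\Sigma^2=v'\Sigma v$ and define
$$\rho_j=\inf\ \max\big\{\vartheta\|u\|_0+|x-u|_\Sigma^2,\ \ \vartheta\|v\|_0+|x-v|_\Sigma^2\big\},\qquad H_p=\sum_{j=1}^pp^{-\rho_j}.\tag{3.2}$$
The infimum is over $x\in\mathbb R^p$ and $u,v\in\mathcal F_r$ with $\operatorname{sgn}u_j\ne\operatorname{sgn}v_j$. This is a compact form of the exponents of Jin, Zhang and Zhang (2014).

The function $\rho_j(\vartheta,r)$ is nondecreasing in each argument and homogeneous of degree one. It lies between $\vartheta$ and $\max(\vartheta,r)$. If a triple $(u,v,x)$ makes the maximum in (3.2) at most $q$, then Cauchy–Schwarz and the triangle inequality give
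$$\sqrt{r/(\Sigma^{-1})_{jj}}\ \le\ |u-v|_\Sigma\ \le\ \sqrt{q-\vartheta\|u\|_0}+\sqrt{q-\vartheta\|v\|_0}.\tag{3.3}$$

### 3.2 Risk lower bound

**Theorem 3.1.** *Under (F) or (G),*
$$\inf_{\widetilde\beta}\sup_\mu\mathbb E\,\mathrm{Ham}(\widetilde\beta,\beta)\ge p^{-o(1)}H_p,$$
*where the infimum is over all estimators.*

This bound is essentially due to Jin, Zhang and Zhang. We include a short proof of the form that we need.

### 3.3 Risk upper bounds for TWIN estimators

**Theorem 3.2.** *Assume (F) or (G), and let $\widehat\beta$ be any global minimizer of (1.2) with a calibrated penalty. For all $\eta,D>0$ and all large $p$, uniformly in $\mu$,*
$$\mathbb E\,\mathrm{Ham}(\widehat\beta,\beta)\le p^\eta H_p,\qquad \mathbb P\{\mathrm{Ham}(\widehat\beta,\beta)>p^\eta\max(1,H_p)\}=O(p^{-D}).$$

The minimax risk is therefore $p^{o(1)}H_p$, and TWIN attains it at every point of the phase diagram. The calibration does not depend on $\Sigma$.

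**Theorem 3.3.** *Suppose also that $\Sigma$ is ordered. The output of the algorithm in Section 2.3 obeys both bounds of Theorem 3.2. With probability $1-O(p^{-D})$, the algorithm makes $O(p^3)$ updates.*

### 3.4 Data-driven tuning

Suppose only that $\vartheta\in[\vartheta_0,1)$ and $r\in[r_0,r_1]$, for known positive $\vartheta_0,r_0,r_1$. Place equally spaced grids of mesh about $1/\log p$ on $[\vartheta_0,1]$ and $[r_0,r_1]$, including the end points. Let $b(q,r')$ be a global minimizer for the penalty $P_{q/2,\sqrt{r'}}$. Let $\widehat H(q,r')$ be (3.2) computed with $(q,r',X'X)$ in place of $(\vartheta,r,\Sigma)$. Fix $\eta>0$.

1. Let $\widehat q$ be the smallest grid point $q$ with $\max_{r'}\|b(q,r')\|_0>p^{1-q}\exp\{(\log p)^{2/3}\}$. Set $\widehat q=1$ if there is none.
2. Let $\widehat r$ be the largest grid point such that $\mathrm{Ham}(b(\widehat q,\widehat r),b(\widehat q,r'))\le p^\eta\widehat H(\widehat q,r')$ for all grid points $r'\le\widehat r$.

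The second step is the method of Lepski (1990).

**Theorem 3.4.** *Fix $(\vartheta,r)$ and assume (F) or (G). Uniformly in $\mu$, $\mathrm{Ham}(b(\widehat q,\widehat r),\beta)\le p^{2\eta}H_p$ with probability tending to one. If $H_p\ge1$, the expected loss is at most $2p^{2\eta}H_p$ for large $p$.*

## 4 Limits of monotone penalties

### 4.1 A general barrier

Call $\mathrm{Pen}:\mathbb R^p\to\mathbb R\cup\{\infty\}$ *monotone* if $\mathrm{Pen}(0)<\infty$ and $\mathrm{Pen}(b')\le\mathrm{Pen}(b)$ whenever the sorted magnitudes of $b'$ are entrywise at most those of $b$. The class contains the Lasso, elastic net, bridge, SCAD, MCP, SLOPE, and penalized or constrained subset selection. A *selection error* is a false positive or a false negative.

**Theorem 4.1.** *Let $\Sigma$ be ordered. Suppose that, for some $c>0$, it equals a fixed $m\times m$ matrix $\Gamma$ on at least $cp$ disjoint intervals of $m$ indices. Let $q\in(0,1)$ and $u,x\in\mathbb R^m$ satisfy $\min_i|u_i|\ge\sqrt r$ and*
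$$m\vartheta+|x-u|_\Gamma^2<q,\qquad (\Gamma x)_J'\Gamma_{JJ}^{-1}(\Gamma x)_J<q|J|\quad\text{for all }\emptyset\ne J\subseteq\{1,\dots,m\}.\tag{4.1}$$
*Let $\mu$ equal $u$ on these intervals and $\sqrt r$ elsewhere. With probability tending to one, every global minimizer of (1.2) makes more than $p^{1-q}$ selection errors. This holds simultaneously*

- *under (F), for all monotone penalties;*
- *under (G), for all members of any deterministic family of at most $\exp(p^{c_*})$ monotone penalties, where $c_*>0$ depends only on $\vartheta$ and $\kappa$.*

Because the statement is simultaneous, an oracle who sees both the data and $\beta$ may choose the penalty and its tuning. The corollaries below use "monotone penalties" in this simultaneous sense.

### 4.2 Two consequences

**Corollary 4.2 (unbounded gap).** *Let $K>8$ and $q\in(0,1)$. Take an integer $m>K/q$ and $\vartheta<q/m$. Let $\Sigma$ be block diagonal, with $m\times m$ blocks whose off-diagonal entries are $-1/m$, and with any leftover predictors uncorrelated.*

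1. *For every $r>8$, TWIN recovers $\operatorname{sgn}\beta$ with probability tending to one, uniformly in $\mu$.*
2. *For every $r\le K$, there is a $\mu$ for which monotone penalties make more than $p^{1-q}$ selection errors with probability tending to one.*

Here every correlation is small and every variance inflation factor is below 2. The next result covers the autoregressive designs simulated by Dai and Huling, where $h=-0.75$ or $-0.9$.

**Corollary 4.3 (autoregressive designs).** *Let $\Sigma_{ij}=h^{|i-j|}$ with $2/3\le|h|<1$. Suppose that $2\vartheta<(1-|h|)r<(7/2+\sqrt6)\vartheta$, and define $q_*\in(2\vartheta,3\vartheta)$ by*
$$\sqrt{(1-|h|)r}=\sqrt{q_*}+\sqrt{(q_*-2\vartheta)/2}.$$
*Then TWIN has risk at most $p^{1-q_*-c}$ for some $c>0$ and all large $p$. If $q_*<q<1$, there is a $\mu$ for which monotone penalties make more than $p^{1-q}$ selection errors with probability tending to one.*

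In particular, let $1/3<\vartheta<1/2$. Monotone penalties cannot guarantee exact recovery when
$$r<\frac{(1+\sqrt{1/2-\vartheta})^2}{1-|h|}.$$
TWIN's threshold for exact recovery is strictly smaller.

## 5 Discussion

For orthogonal designs hard thresholding already attains the optimal exponent, so enlargement cannot improve it. Under correlation, a penalty that is optimal over the class (3.1) cannot be monotone, and the two mountains shape is optimal. This agrees with the pattern in the simulations of Dai and Huling.

The results have limits. They identify powers of $p$ rather than constants. They concern polynomial sparsity rather than the linear sparsity studied by Dai and Huling, and they exclude dense correlation such as factor models. The barrier concerns global minimizers, so it does not cover thresholded estimators or specially chosen local minima. The polynomial-time guarantee needs ordered predictors and known $(\vartheta,r)$. The tuning rule is analyzed for global minimizers.

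## Supplementary Material

### S.1 Conventions

Write $L=\log p$, $G=X'X$, $w=X'z$ and $S=\operatorname{supp}\beta$, and let $X_j$ be column $j$. Fix $D>0$. "W.h.p." means with probability $1-O(p^{-D})$. Constants $c,C$ may depend on $D$ and the model constants, but never on $p$ or $\mu$.

Fix $c_*\in(0,\vartheta/2)$, with $1-\vartheta+7c_*\le\kappa$ under (G). Put $\bar s=p^{1-\vartheta+c_*}$ and $\delta=p^{-2c_*}$. Let $\xi=w$ under (F), and $\xi=\sqrt{n/(2L)}\,w/\|z\|$ under (G). In both cases $\xi\sim N(0,\Sigma/(2L))$, independently of $\beta$. W.h.p.,
$$\tfrac k2\le|S|\le2k,\quad \|\xi\|_\infty\le C,\quad\|w-\xi\|_\infty=o(1),\quad \max_{|J|\le2\bar s}\|(G-\Sigma)_{JJ}\|\le\delta.\tag{S.1}$$
The last bound follows by a union bound from a standard fact. The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).

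For $\varepsilon\in(0,1)$, let the graph $\mathcal G_\varepsilon$ join $i\neq j$ when $|\Sigma_{ij}|>\varepsilon$. Its degrees are at most $A\varepsilon^{-\gamma}$. Let $W$ keep the entries of $\Sigma$ of magnitude at most $\varepsilon$, with zeros elsewhere. The absolute row sums and operator norm of $W$ are at most $\omega=A\varepsilon^{1-\gamma}$. Those of $\Sigma$ are at most $A$.

Any $m$ given indices are all signals with probability $p^{-m\vartheta}$. They all satisfy $|\xi_j|>\alpha$ with probability at most $p^{-m\alpha^2/A+o(1)}$. A union bound gives the following fact.

**(B)** There are constants $M_1$ and $M_2(\alpha)$, *independent of $\varepsilon$ and $R$*, with this property. For fixed $\varepsilon$ and $R$, w.h.p. every ball of radius $R$ in $\mathcal G_\varepsilon$ contains at most $M_1$ signals and at most $M_2(\alpha)$ indices with $|\xi_j|>\alpha$.

### S.2 Two lemmas

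**Lemma S.1.** *W.h.p., for all $q\in(0,1]$, every $b$ with $\frac12\|y-Xb\|^2+\frac q2\|b\|_0\le\frac12\|z\|^2+kL^3$ satisfies*
$$\|b\|_0\le\max(kL^4,\ p^{1-q}e^{C\sqrt L}).$$

*Proof.* Let $\Pi_J$ project onto the span of $X_J$. We use $\mathbb P\{\chi^2_m>m+2\sqrt{mt}+2t\}\le e^{-t}$ (Laurent and Massart, 2000), with $t=m\{\log(p/m)+2\}$. By a union bound, w.h.p.
$$\|\Pi_Jz\|^2\le m\{\log(p/m)/L+C/\sqrt L\}\qquad\text{whenever }m=|J|\ge k/2.\tag{S.2}$$
Take $J=S\cup\operatorname{supp}b$. Then $\|y-Xb\|^2\ge\|z\|^2-\|\Pi_Jz\|^2$, so $q(m-|S|)\le2kL^3+\|\Pi_Jz\|^2$. If $m>kL^4$, this gives $q\le\log(p/m)/L+C/\sqrt L$. ∎

The next lemma controls the sampling error in $G$ at the minimizer for an *arbitrary* penalty. Related bounds are known for convex penalties (Javanmard and Montanari, 2018; Bellec and Zhang, 2019). We borrow the decomposition of $X$ from Bellec and Zhang and the rotation argument from Pisier (1986).

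Let $\mathcal D=\{d:\|d\|_0\le\bar s,\ \|d\|^2\le\bar s\}$.

**Lemma S.2.** *Consider a family of at most $\exp(p^{c_*})$ functions $f:\mathcal D\to\mathbb R\cup\{\infty\}$, which may depend on $\beta$ but not on $(X,z)$. W.h.p., for every $f$ in the family, every $d$ attaining a finite minimum of $\frac12\|z-Xd\|^2+f(d)$ over $\mathcal D$ satisfies*
$$|((G-\Sigma)d)_j|\le C\delta\,(1+|(\Sigma d)_j|)\quad\text{for all }j.$$

*Proof.* Under (F) the left side is zero, so assume (G). Fix $j$ and $f$. Put $\widetilde X=X-X_j\Sigma_{j\cdot}$, which is independent of $X_j$. Then
$$Xd=\widetilde Xd+X_j(\Sigma d)_j,\qquad ((G-\Sigma)d)_j=X_j'\widetilde Xd+(G_{jj}-1)(\Sigma d)_j.\tag{S.3}$$
On (S.1), $\sup_{\mathcal D}\|\widetilde Xd\|\le C\sqrt{\bar s}$. Condition on $\beta$ and on an $\widetilde X$ with this property.

For $t\in p^{-2}\mathbb Z$ with $|t|\le A\sqrt{\bar s}+1$, define
$$\Psi_t(v)=\inf\big\{\tfrac12\|\widetilde Xd\|^2-v'\widetilde Xd+f(d):\ d\in\mathcal D,\ |(\Sigma d)_j-t|\le p^{-2}\big\}.$$
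Discard those $t$ for which this is not finite. Each remaining $\Psi_t$ is $C\sqrt{\bar s}$-Lipschitz.

Fix $\tau$ with $|\tau|\le C\sqrt{\bar s}$. The vector $z^*=\sigma\sqrt nX_j$ is an independent copy of $z$. Put $z_\alpha=z\cos\alpha-z^*\sin\alpha$ and $\phi=\arctan\{\tau/(\sigma\sqrt n)\}$, so that $z_\phi=(z-\tau X_j)\cos\phi$. After smoothing $\Psi_t$ if necessary,
$$\Psi_t(z_\phi)-\Psi_t(z)=\int_0^\phi\nabla\Psi_t(z_\alpha)'\dot z_\alpha\,d\alpha.$$
Here $\dot z_\alpha$ is $N(0,\sigma^2I)$ and independent of $z_\alpha$. By Jensen's inequality, the difference is sub-Gaussian with variance proxy $C\bar s\sigma^2\phi^2\le C\bar s\tau^2/n$. As $\bar s/n\le p^{-6c_*}$, its absolute value is at most $\delta|\tau|$, except with probability $2\exp(-2p^{c_*})$.

On (S.1) we also have $\sup_{\mathcal D}|(z-\tau X_j)'\widetilde Xd|\le C\bar s$, because $z'\widetilde Xd=w'd-w_j(\Sigma d)_j$ and $\|d\|_1\le\bar s$. Since $1-\cos\phi\le\tau^2L/n$, removing the factor $\cos\phi$ changes $\Psi_t$ by at most $\delta\tau^2$. Hence
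$$|\Psi_t(z-\tau X_j)-\Psi_t(z)|\le\delta(|\tau|+\tau^2).\tag{S.4}$$
By a union bound, w.h.p. this holds for all $j$, $f$ and $t$, and for $\tau\in\{t,\ t\pm(1+|t|)\}$.

Now let $d$ be a minimizer, and choose $t$ within $p^{-2}$ of $(\Sigma d)_j$. On the slab defining $\Psi_t$, replacing $Xd$ by $\widetilde Xd+tX_j$ changes the objective by $O(1/p)$. So $d$ attains $\Psi_t(z-tX_j)$ within $O(1/p)$. For $\tau=\pm(1+|t|)$, it follows that
$$\Psi_t(z-(t+\tau)X_j)\le\Psi_t(z-tX_j)+\tau X_j'\widetilde Xd+O(1/p).$$
Using both signs and (S.4) gives $|X_j'\widetilde Xd|\le C\delta(1+|t|)$. Now apply (S.3). ∎

### S.3 Proof of Theorem 3.1

Fix $\eta>0$. For each $j$, choose $(u,v,x)$ whose value in (3.2) is at most $\rho_j+\eta$. The supports of $u$ and $v$ have bounded size. Projecting in the norm $|\cdot|_\Sigma$, we may take $x$ on the segment $[u,v]$.

Let $\mathcal C_j$ be the component of $j$ in the subgraph of $\mathcal G_\varepsilon$ induced on $\operatorname{supp}u\cup\operatorname{supp}v$. Restricting the vectors to $\mathcal C_j$ raises $|x-u|_\Sigma^2$ by at most $\omega\|x-u\|^2\le C\omega$, and likewise for $v$. For small $\varepsilon$, the restricted triple therefore has value at most $\rho_j+2\eta$.

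Each $\mathcal C_j$ meets boundedly many others. By greedy colouring, there is a set $J$ such that the $\mathcal C_j$, $j\in J$, are disjoint and $\sum_{j\in J}p^{-\rho_j}\ge c_\varepsilon H_p$.

Draw $\mu$ as follows. Independently for each $j\in J$, toss a fair coin to choose the restricted $u$ or $v$, and copy its nonzero entries into $\mu$. Set all other entries to $\sqrt r$. Then $\beta_{\mathcal C_j}$ is independent of the rest of $\beta$. It equals $u$ with probability at least $\frac14p^{-\vartheta\|u\|_0}$, and similarly for $v$.

Reveal $X$ and the rest of $\beta$. The remaining observation is Gaussian in the span of $X_{\mathcal C_j}$, with density $f_u(o)=(L/\pi)^{|\mathcal C_j|/2}p^{-\|o-Xu\|^2}$ under $u$. Any estimator gets the sign of $\beta_j$ wrong with probability at least
$$\tfrac14\int\min\{p^{-\vartheta\|u\|_0}f_u,\ p^{-\vartheta\|v\|_0}f_v\}.$$
On the last event in (S.1), the ball of radius $L^{-1/2}$ about $Xx$ contributes at least $p^{-\rho_j-2\eta-o(1)}$. Sum over $j\in J$. The Bayes risk is a lower bound for the minimax risk, and $\eta$ is arbitrary. ∎

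### S.4 Proof of Theorem 3.2

**Step 1: the minimizer is sparse and avoids the mountain.** A minimizer exists. To see this, partition $\mathbb R^p$ according to whether each $b_j$ lies below, in or above $[-a,a]$. On each piece, $Q$ is a continuous coercive function of $Xb$ and the bounded coordinates, and these range over a closed polyhedron.

Let $b$ be a minimizer. In coordinate $j$ the loss is quadratic with curvature $G_{jj}<2$. By (P1), at any $t\in(0,a_-)$ the objective lies strictly above its chord between $0$ and $a$. The same holds for negative $t$. So every nonzero $b_j$ has $|b_j|\ge a_-$, and (P2) gives $P(|b_j|)\ge\nu$. Since $Q(b)\le Q(\beta)=\frac12\|z\|^2+\nu|S|$, Lemma S.1 gives $\|b\|_0\le\bar s$.

**Step 2: the oracle.** Let $b^\circ$ minimize $Q$ over vectors supported on $S$ with $b_j\operatorname{sgn}\beta_j\ge a_-$ for $j\in S$. Put $d=b^\circ-\beta$ and $\zeta=w-Gd$.

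This is a convex problem. Its separable penalty $\sum_{j\in S}f_j(d_j)$, including the constraints, has each $f_j$ minimized at $0$. Optimality gives $\zeta_j\in\partial f_j(d_j)$, and hence $\zeta_jd_j\ge0$, for $j\in S$. Summing over $S$ gives $\|d\|\le C\sqrt k$. Thus $d\in\mathcal D$ and Lemma S.2 applies.

By (B), each component $\mathcal C$ of $\mathcal G_\varepsilon$ restricted to $S$ has at most $M_1$ points. Summing $\zeta_jd_j\ge0$ over $\mathcal C$ gives
$$c_0\|d_{\mathcal C}\|\le\sqrt{M_1}\,\{C+(\omega+C\delta)\|d\|_\infty\}.$$
For this step, choose $\varepsilon$ so that $\sqrt{M_1}\,\omega\le c_0/4$. Then w.h.p.
$$\|d\|_\infty\le C,\qquad\|(G-\Sigma)d\|_\infty\le C\delta,\qquad\|\zeta\|_\infty\le C.\tag{S.5}$$
The subgradient inequality also gives $P(|b_j^\circ|)\le\nu+|\zeta_jd_j|\le C$.

**Step 3: a fixed fraction of the errors lie in a sparse random set.** Choose a constant $\alpha>0$ with $3\alpha/a_-\le c_0/8$. Then choose $\varepsilon_0$ with $A\varepsilon_0^{1-\gamma}\|d\|_\infty\le\alpha$, using the bound in (S.5).

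Let $\mathcal A$ consist of $S$, its neighbours in $\mathcal G_{\varepsilon_0}$, and the indices with $|\xi_j|>\alpha$. Then $|\zeta_j|\le3\alpha$ outside $\mathcal A$. By (B), for fixed $\varepsilon\le\varepsilon_0$ and $R$, w.h.p. every ball of radius $R$ in $\mathcal G_\varepsilon$ contains at most $M$ points of $\mathcal A$. The constant $M$ does not depend on $\varepsilon$ or $R$.

Let $T$ be the set of sign errors of $b$, and assume $T\ne\emptyset$. Put $v=b-b^\circ$ and $N=|T\cap\mathcal A|$. Then
$$Q(b)-Q(b^\circ)=\tfrac12v'Gv+\sum_j\psi_j,\qquad\psi_j=P(|b_j|)-P(|b^\circ_j|)-\zeta_jv_j.\tag{S.6}$$
Off $T$, the subgradient inequality gives $\psi_j\ge0$. On $T$ we have $|v_j|\ge a_-$. Therefore $\psi_j\ge-(c_0/8)v_j^2$ on $T\setminus\mathcal A$, and $\psi_j\ge-C|v_j|$ on $T\cap\mathcal A$.

At this point we use only the following consequence of global optimality:
$$Q(b)-Q(b^\circ)\le(c_0/8)\|v\|^2.\tag{S.7}$$
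Since $\frac12v'Gv\ge(3c_0/8)\|v\|^2$, it yields $(c_0/8)\|v\|^2\le C\sqrt N\|v\|$. Hence
$$a_-^2|T|\le\|v\|^2\le C_1N.\tag{S.8}$$

**Step 4: many errors belong to small clusters.** Put $K=6MC_1$, and fix an integer $g\ge M+K/a_-^2$. Neither depends on $\varepsilon$, which we choose below. Let $U=S\cup\operatorname{supp}b$, and define the weights
$$m_i=v_i^2+(Wv)_i^2/\omega^2+\mathbf 1\{i\in U\}\,((G-\Sigma)v)_i^2/\delta^2.$$
By (S.1) and (S.8), $\sum_im_i\le3C_1N$.

Each index lies in at most $M$ of the balls of radius $g$ centred in $T\cap\mathcal A$. So at least $N/2$ of these balls have total weight at most $K$. Call their centres *good*.

The ball around a good $j$ contains at most $M$ signals and $K/a_-^2$ errors, hence at most $g$ points of $U$. Let $\mathcal C$ be the component of $j$ in $\mathcal G_\varepsilon$ restricted to $U$. It cannot leave the ball, since a path that did would have $g+1$ points of $U$ inside the ball. Thus $|\mathcal C|\le g$.

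**Step 5: each good centre forces a rare event.** Let $\Delta$ equal $b-\beta$ on $\mathcal C$ and zero elsewhere, so that $\|\Delta\|\le C$. The vector $b'=b-\Delta$ agrees with $\beta$ on $\mathcal C$. Our last use of optimality is
$$Q(b)-Q(b')\le o(1).\tag{S.9}$$
No edge joins $\mathcal C$ to $U\setminus\mathcal C$. Consequently
$$(G(b'-\beta))_{\mathcal C}=((W+G-\Sigma)(v+d-\Delta))_{\mathcal C}.$$
By the weight bound and (S.5), this has norm at most $C(\omega+\delta)$, where $C$ does not depend on $\varepsilon$.

Assume $2\omega<c_0$. On an enlarged probability space write $\xi=\xi^1+\xi^2$. The two terms are independent of each other and of $\beta$, and are centred Gaussian with covariances $(\Sigma-W-\omega I)/(2L)$ and $(W+\omega I)/(2L)$. W.h.p. $\|\xi^2\|_\infty\le C\sqrt\omega$. Expanding (S.9) now gives
$$\tfrac12|\Delta|_\Sigma^2-\Delta'\xi^1+\nu(\|b_{\mathcal C}\|_0-\|\beta_{\mathcal C}\|_0)\le C\sqrt\omega+o(1).$$
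Put $x=\beta_{\mathcal C}+\Sigma_{\mathcal C\mathcal C}^{-1}\xi^1_{\mathcal C}$, and extend vectors on $\mathcal C$ by zero. The last display becomes
$$\vartheta\|b_{\mathcal C}\|_0+|x-b_{\mathcal C}|_\Sigma^2\le\vartheta\|\beta_{\mathcal C}\|_0+|x-\beta_{\mathcal C}|_\Sigma^2+C\sqrt\omega+o(1).$$
The vector $b_{\mathcal C}$ is within $o(1)$ of a point of $\mathcal F_r$ with the same signs. Its sign at $j$ differs from that of $\beta_{\mathcal C}$. So for $\varepsilon$ small enough and $p$ large, definition (3.2) implies
$$\vartheta|S\cap\mathcal C|+(\xi^1_{\mathcal C})'\Sigma_{\mathcal C\mathcal C}^{-1}\xi^1_{\mathcal C}\ge\rho_j-\eta/4.\tag{S.10}$$

Let $E_j$ be the event that (S.10) holds for some connected $\mathcal C\ni j$ with $|\mathcal C|\le g$. By (S.8), we have shown that w.h.p.
$$|T|\le C\sum_j\mathbf 1_{E_j}.$$

**Step 6: counting.** For each $j$ there are boundedly many such sets $\mathcal C$. The quadratic form in (S.10) is independent of $S$ and stochastically at most $\chi^2_g/(2L)$. Also $\mathbb P\{|S\cap\mathcal C|=i\}\le Cp^{-i\vartheta}$. Hence $\mathbb P(E_j)\le p^{-\rho_j+\eta/2}$ for large $p$.

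This gives $\mathbb E|T|\le Cp^{\eta/2}H_p+O(p^{1-D})$. Since $H_p\ge p^{1-\max(\vartheta,r)}$, the first assertion follows by taking $D$ large.

Events $E_j$ whose centres are pairwise more than $2g+1$ apart are independent, because $\xi^1$ is uncorrelated at non-adjacent indices. Split the indices into boundedly many such classes and apply Chernoff's bound to each. This proves the second assertion. ∎

### S.5 Proof of Theorem 3.3

Let $e$ be the error of the Lasso. Since $\|w\|_\infty\le L/2$, the usual basic inequality gives $\|e_{S^c}\|_1\le3\|e_S\|_1$ and $\|Xe\|^2\le3L\|e_S\|_1$. The sparse eigenvalue bounds in (S.1), with $\bar s/k\to\infty$, imply $\|Xe\|\ge c\|e\|$ on this cone (Bickel, Ritov and Tsybakov, 2009, Lemma 4.1). Hence $\|e\|^2\le CkL^2$.

Rounding at most doubles each coordinate error, because $\beta\in\mathcal F_r$. The starting point therefore has at most $CkL^2$ nonzero entries, and its objective is at most $\frac12\|z\|^2+kL^3$. By Lemma S.1, the output $b$ has $\|b\|_0\le\bar s$. By (S.2), $\min Q\ge\frac12\|z\|^2-p$, so there are $O(p^3)$ updates.

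It remains to verify (S.7) and (S.9). A connected set of at most $g$ indices spans a bounded interval when $\Sigma$ is ordered. It therefore fits in one window for large $p$, and the stopping rule gives (S.9).

For (S.7), partition the indices into consecutive intervals $I$ of length $\ell$, with shorter intervals allowed at the ends. Replacing $b_I$ by $b_I^\circ$ lowers $Q$ by at most $p^{-2}$. By (S.6), this says
$$v_I'Gv-\tfrac12v_I'Gv_I+\sum_{j\in I}\psi_j\le p^{-2},$$
where $v_I$ is extended by zero. Summing over $I$ gives
$$Q(b)-Q(b^\circ)\le\tfrac12\Big(\sum_Iv_I'Gv_I-v'Gv\Big)+1/p.$$
Average over the $\ell$ shifts of the partition. A pair $i,j$ is separated by a fraction at most $|i-j|/\ell$ of them. The right side is thus at most $(C/\ell+\delta)\|v\|^2+1/p$. Since $\|v\|^2\ge r$ when $T\ne\emptyset$, (S.7) follows. Steps 2–6 of Section S.4 now apply. ∎

### S.6 Proof of Theorem 3.4

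All the grid penalties are uniformly bounded. The chord argument of Step 1 and Lemma S.1 therefore give, w.h.p.,
$$\|b(q,r')\|_0\le\max(kL^4,\ p^{1-q}e^{C\sqrt L})$$
at all grid points. It follows that $\widehat q>\vartheta$, and that the selected fit has loss at most $p^{1-\vartheta+o(1)}$. This settles the case $r\le\vartheta$, where $H_p=p^{1-\vartheta}$.

Let $r>\vartheta$. Then $\min_j\rho_j\ge\vartheta+c$. Indeed, a support of size at least two costs at least $2\vartheta$, and (3.3) handles supports of sizes $(1,1)$ and $(1,0)$.

Let $\mathcal Q$ be the set of grid points in $(\vartheta,\vartheta+3L^{-1/3}]$, and let $r^*$ be the largest grid point not exceeding $r$. For $q\in\mathcal Q$ and $r'\le r$, the penalty is calibrated for $(\vartheta,r')$. Theorem 3.2 applies uniformly to these pairs, as one sees by taking a worst sequence of them. In particular, $\|b(q,r^*)\|_0\ge k/4$ w.h.p. Taking $q\ge\vartheta+2L^{-1/3}$ shows that $\widehat q\in\mathcal Q$.

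Only vectors of bounded support matter in (3.2). By (S.1), monotonicity and homogeneity, we have $\widehat H(\widehat q,r')=p^{o(1)}H_p(\vartheta,r')$ and $H_p(\vartheta,r^*)=p^{o(1)}H_p$.

Consider the event that
$$\mathrm{Ham}(b(q,r'),\beta)\le p^{\eta/2}H_p(\vartheta,r')\quad\text{for all }q\in\mathcal Q\text{ and all grid points }r'\le r.$$
By Markov's inequality over $O(L^2)$ pairs, its probability tends to one. If $H_p\ge1$, the tail bound in Theorem 3.2 makes its probability $1-O(p^{-D})$.

On this event $r^*$ passes the test, by the triangle inequality, so $\widehat r\ge r^*$. The loss is then at most
$$p^\eta\widehat H(\widehat q,r^*)+p^{\eta/2}H_p(\vartheta,r^*)\le p^{2\eta}H_p.$$
Both claims follow. ∎

### S.7 Proof of Theorem 4.1

**Step 1: a deterministic inequality.** Choose $R>0$ with $m\vartheta+|x-u|_\Gamma^2<R^2<q$, and choose $\eta>0$, such that
$$s_J'\Gamma_{JJ}^{-1}s_J\le R^2|J|\quad\text{for all }J\ne\emptyset,\text{ whenever }\|s-\Gamma x\|\le2\eta.\tag{S.11}$$
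This is possible by (4.1). For $t\in\mathbb R^m$, put $\bar t_i=\min(|t_i|,R)$ and
$$F_s(t)=\tfrac12t'\Gamma t-t's+\sum_i(R\bar t_i-\bar t_i^2/2).$$

Because $\Gamma_{ii}=1$, the function $F_s$ is affine in $t_i$ on $[0,R]$ and on $[-R,0]$. It therefore has a minimizer at which each $t_i$ is zero or at least $R$ in magnitude. If $J$ is the support of that minimizer, its value is at least $\frac12R^2|J|-\frac12s_J'\Gamma_{JJ}^{-1}s_J$. So $F_s\ge0$ for every $s$ covered by (S.11).

If $\|s-\Gamma x\|\le\eta$, apply this to $s+\eta t/\|t\|$ to get $F_s(t)\ge\eta\|t\|$. Also $F_s(t)\ge c_0\|t\|^2/2-C\|t\|$. Together these give
$$F_s(t)\ge c(\|t\|+\|t\|^2)\qquad\text{whenever }\|s-\Gamma x\|\le\eta.\tag{S.12}$$

**Step 2: two kinds of windows.** Choose at least $cp/L^2$ of the given intervals $I$ whose $L^2$-neighbourhoods $V$ are disjoint. We classify some of these neighbourhoods as follows.

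- $V$ has *type I* if $\beta_I=u$, $\beta$ vanishes on $V\setminus I$, and $\|\Gamma u+\xi_I-\Gamma x\|\le\eta$.
- $V$ has *type II* if $\beta$ vanishes on $V$ and $\xi_j\ge R$ at the first index $j$ of $I$.

Each type has probability at least $p^{-R^2-o(1)}$. The cross-covariances of the vectors $\xi_I$ are $O(e^{-c_1L^2})$. By Pinsker's inequality, their joint law is within $o(1)$ in total variation of the product law. So with probability tending to one, there are more than $p^{1-q}+m$ windows of each type. This event does not involve the penalty.

**Step 3: an exchange.** Suppose that a minimizer $b$ makes at most $p^{1-q}$ selection errors. Since $q>\vartheta$, we have $\|b\|_0\le3k$. Monotonicity gives $\mathrm{Pen}(b)\ge\mathrm{Pen}(0)$, so
$$\|Xb\|^2\le2y'Xb\le2\|X\beta\|\|Xb\|+2\|w\|_\infty\|b\|_1.$$
Thus $\|b\|\le C\sqrt k$ and $b-\beta\in\mathcal D$. Under (G), apply Lemma S.2 to the functions $f(d)=\mathrm{Pen}(\beta+d)$. Under (F), its conclusion holds trivially for every penalty.

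At least one type I window and $m$ type II windows contain no selection error. Let $I$ be the interval of the first, and let $j_1,\dots,j_m$ be the marked indices of the others. Put $t=b_I\ne0$ and $s=\Gamma u+\xi_I$.

Elsewhere in these windows both $b$ and $\beta$ vanish. Correlations with indices outside the windows contribute $o(1)$. Hence the scores $\widehat\zeta=X'(y-Xb)=w-G(b-\beta)$ satisfy
$$\widehat\zeta_I=s-\Gamma t+o(1+\|t\|),\qquad\widehat\zeta_{j_i}\ge R-o(1),$$
uniformly over the penalties considered.

Form $b'$ from $b$ by setting the coordinates in $I$ to zero and setting $b'_{j_i}=\bar t_i$. The sorted magnitudes of $b'$ are dominated by those of $b$, so $\mathrm{Pen}(b')\le\mathrm{Pen}(b)$. With $\Delta=b'-b$, the loss changes by
$$-\widehat\zeta'\Delta+\tfrac12\Delta'G\Delta\le-F_s(t)+o(\|t\|+\|t\|^2).$$
This is negative by (S.12), which contradicts the optimality of $b$. ∎

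### S.8 Proofs of the corollaries

*Corollary 4.2.* The block is $\Gamma=(1+1/m)I-\mathbf 1\mathbf 1'/m$, with inverse $\frac m{m+1}(I+\mathbf 1\mathbf 1')$. So $(\Sigma^{-1})_{jj}<2$, and (3.3) gives $\rho_j\ge r/8$. Part 1 follows from Theorem 3.2.

For part 2, take $x=u=\sqrt r\,\mathbf 1$. Then $\Gamma x=(\sqrt r/m)\mathbf 1$ and
$$(\Gamma x)_J'\Gamma_{JJ}^{-1}(\Gamma x)_J=\frac{r|J|}{m(m+1-|J|)}\le\frac{r|J|}m<q|J|.$$
As $m\vartheta<q$, Theorem 4.1 applies. ∎

*Corollary 4.3.* Put $\varsigma=(1-|h|)r$. Take $m=2$, $u=\sqrt r\,(1,-\operatorname{sgn}h)$ and $x=\sqrt{q_*/\varsigma}\,u$. Then $2\vartheta+|x-u|_\Gamma^2=q_*$. The quadratic form in (4.1) equals $2q_*$ for $|J|=2$ and $(1-|h|)q_*$ for $|J|=1$. So Theorem 4.1 applies for every $q\in(q_*,1)$.

It remains to show that $\min_j\rho_j\ge q_*+c$. Since $q_*<3\vartheta$, only supports of size at most two matter. It suffices to show that (3.3) fails strictly at $q=q_*$ for each pair of support sizes.

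By homogeneity, scale so that $q_*=1$, and put $\alpha=\sqrt{1-2\vartheta}\in(0,1/\sqrt3)$. Then $\sqrt\varsigma=1+\alpha/\sqrt2$, and we have the following bounds.

| Support sizes | Lower bound on $\lvert u-v\rvert_\Sigma$ | Upper bound from (3.3) |
|---|---|---|
| $(1,0)$ | $\sqrt{3\varsigma}$ | $1+\sqrt{(1+\alpha^2)/2}$ |
| $(1,1)$ | $\sqrt{2\varsigma}$ | $\sqrt{2+2\alpha^2}$ |
| $(2,0)$ | $\sqrt{2\varsigma}$ | $1+\alpha$ |
| $(2,1)$ or $(2,2)$ | $\sqrt\varsigma$ | $\alpha+\sqrt{(1+\alpha^2)/2}$ |

The first row uses $|h|\ge2/3$. The next two use that every $2\times2$ principal submatrix has eigenvalues at least $1-|h|$. The last uses $(\Sigma^{-1})_{jj}\le(1+h^2)/(1-h^2)\le1/(1-|h|)$.

In every row the lower bound exceeds the upper bound. For the first row, use $\sqrt{1+\alpha^2}\le1+\alpha$ and $\sqrt3>1+1/\sqrt2$. For the middle rows, use $\sqrt{2\varsigma}=\sqrt2+\alpha$. For the last, use $(1-1/\sqrt2)/\sqrt3+\sqrt{2/3}<1$. Theorem 3.2 now gives the risk bound.

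The statement about exact recovery follows by setting $q_*=1$ and using the monotonicity and homogeneity of $\rho_j$. The barrier persists for smaller $r$, because the class of allowed $\mu$ only grows. ∎
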